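# Reward Model Learning vs. Direct Policy Optimization Without the Dimension Factor: Minimax Rates at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the comparison of reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) made by Nika et al. (2024) for linear rewards and loglinear policies. Their bounds multiply a coverage coefficient by the dimension $d$, as do the later fast rates under single-policy coverage. We show that this factor can be removed. For bounded parameters, debiased versions of both paradigms have regularized suboptimality gap $O(\mathcal C^*/(\beta n))$, where $\mathcal C^*$ measures coverage of the optimal policy only, $\beta$ is the temperature and $n$ is the sample size. The bound holds for every design and every $n$, and it hides no logarithm of $d$, $n$ or the number of actions. We then determine the minimax gap up to constants at all temperatures, and we show that standard RLHF and DPO can miss it by a factor of order $d$. The main tool is an estimator of linear functionals in logistic regression whose confidence width is dimension-free without a warm-up condition. The upper bound extends to Markov decision processes with known stochastic transitions.

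## 1 Introduction

There are two standard ways to turn pairwise preferences into a policy. RLHF fits a reward model and maximizes a KL-regularized value (Ziegler et al., 2019). DPO fits the policy to the comparisons directly (Rafailov et al., 2023).

Nika et al. (2024) compared the two statistically. With $\Lambda^2$ the inverse of the smallest eigenvalue of the regularized data covariance, their main theorems bound the regularized gap by $\Lambda\sqrt{d/n}$ for RLHF and by $\Lambda^2d/(\beta n)$ for DPO. (Their DPO theorem displays $\Lambda$ to the first power. Its proof uses $\Lambda^2$, and Theorem 4.4 below shows that the square is needed.)

Later work improved these bounds in two separate directions. Zhao et al. (2026) require only coverage of the optimal policy, but keep the factor $d$. Han et al. (2026) obtain a bound without this factor, but only after a burn-in that depends on the dimension and on the curvature of the loss. This leaves the following question.

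*Is the dimension factor a cost of learning from preferences, or a cost of the estimators that RLHF and DPO use?*

For bounded parameters, it is a cost of the estimators. Table 1 summarizes the bounds.

| Result | Regularized gap | Coverage needed |
|---|---|---|
| Nika et al. (2024), RLHF | $O(\Lambda\sqrt{d/n})$ | all directions |
| Nika et al. (2024), DPO | $O(\Lambda^2d/(\beta n))$ | all directions |
| Zhao et al. (2026), linear case | $\widetilde O(\mathcal C^*d/(\beta n))$ | optimal policy |
| **Theorems 4.2 and 4.3** | $O(\mathcal C^*/(\beta n))$ | optimal policy |
| **Theorem 4.4 (minimax, $n\ge\Lambda^2$)** | $\Theta\big(\min\{\frac{\Lambda^2}{\beta n},\ \Lambda\sqrt{\frac{\min(d,\log Y)}{n}},\ 1\}\big)$ | all directions |

*Table 1. Bounds for constant parameter radius and confidence level. Here $\mathcal C^*\le\Lambda^2$, and $Y$ is the number of actions. Zhao et al. use population coverage; Section 4.3 gives the conversion.*

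Our contributions are as follows.

- We construct an estimator of any linear functional of the Bradley–Terry parameter. For bounded parameters, its error is of the same order as in linear regression, for every design (Lemma 4.1).
- We combine it with a quadratic uncertainty penalty to obtain dimension-free gaps in both the reward and the policy parametrization (Theorems 4.2 and 4.3).
- We find the minimax rate of the regularized and unregularized gaps (Theorem 4.4). We also show that the standard algorithms do not attain it, and that our dependence on the parameter radius cannot be removed (Propositions 4.5 and 4.6).
- We extend the upper bound to Markov decision processes (Theorem 5.1).

## 2 Related Work

**RLHF and DPO.** Zhu et al. (2023) and Xiong et al. (2024) prove $\sqrt{d/n}$ rates for pessimistic RLHF. We borrow their device of subtracting a baseline feature. Shi et al. (2026) separate RLHF from DPO under misspecification and sparsity, neither of which we consider.

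**Fast rates under KL regularization.** Zhao et al. (2025) prove $1/n$ rates under all-policy coverage, and Zhao et al. (2026) under single-policy coverage. Both bounds contain the metric entropy of the reward class, which is $\widetilde\Theta(d)$ for linear rewards. Ji et al. (2026) remove this factor, up to logarithms, for tabular bandits with observed rewards. Liu (2026) gives sharp tabular rates with a generative model. Han et al. (2026) bound the gap of DPO by a trace functional divided by $n$ once $n$ passes their burn-in, with a corresponding lower bound. Proposition 4.5 shows that standard DPO does need such a burn-in.

**Confidence intervals in logistic regression.** Jun et al. (2021) give dimension-free intervals for the maximum likelihood estimator under a warm-up condition: all leverages must be at most about $1/d$. Mason et al. (2022) examine whether this dependence on $d$ is necessary. For bounded parameters and logits, our estimator needs no such condition.

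**Techniques.** Several ingredients come from earlier work.

- Our one-step correction uses the inverse-variance weights of Guo et al. (2021).
- Preliminary fits weighted towards a target functional appear in Tan (2020).
- Our error analysis uses an offset process, as in Liang et al. (2015).
- A variance-over-temperature adjustment appears, as an exploration bonus, in O'Donoghue (2021).
- Changing measure to the true Gibbs distribution is the localization idea of Catoni (2007).

To our knowledge, the new step is to weight the preliminary fit by the *absolute values of the correction coefficients*. A dimension-free slow rate is then enough to control the second-order bias.

## 3 Formal Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$ and $\sigma(z)=1/(1+e^{-z})$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 3.1 Preliminaries

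The context set $\mathcal X$ and action set $\mathcal Y$ are finite. Policies are evaluated on contexts drawn from $\rho$. The reference policy $\mu$ has full support, and the true reward $r^*$ takes values in $[0,1]$. Feature maps $\phi$ and $\psi$ take values in the unit balls of $\mathbb R^{d_R}$ and $\mathbb R^{d_P}$. As in Nika et al. (2024), the reward and policy classes are
$$\mathcal F=\{\omega^\top\phi\in[0,1]^{\mathcal X\times\mathcal Y}:\|\omega\|\le F\},\qquad \Pi=\{\pi_\theta(y|x)\propto e^{\theta^\top\psi(x,y)}:\|\theta\|\le B\}.$$

### 3.2 Offline Learning from Human Preferences

The design consists of $n$ fixed triples $(x_i,y_i,y_i')$. A random design is handled by conditioning on it. The labels $o_i\in\{0,1\}$ are independent and follow the Bradley–Terry model
$$\mathbb P(o_i=1)=\sigma\big(r^*(x_i,y_i)-r^*(x_i,y_i')\big).$$

### 3.3 Performance Metric

Let $V_r^\pi=\mathbb E_{x\sim\rho,y\sim\pi}\,r(x,y)$ and $\mathcal V_r^\pi=V_r^\pi-\beta D_{\rm KL}(\pi\|\mu)$, where the divergence is averaged over $\rho$. The policy $\pi^*\propto\mu e^{r^*/\beta}$ maximizes $\mathcal V_{r^*}^\pi$. Let $\pi^{\rm opt}$ maximize $V_{r^*}^\pi$. The regularized and unregularized gaps are
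$$\mathcal G(\pi)=\mathcal V_{r^*}^{\pi^*}-\mathcal V_{r^*}^{\pi}=\beta D_{\rm KL}(\pi\|\pi^*),\qquad G(\pi)=V_{r^*}^{\pi^{\rm opt}}-V_{r^*}^\pi .$$
Since $\mathcal V_{r^*}^{\pi^{\rm opt}}\le\mathcal V_{r^*}^{\pi^*}$ and $\mathcal V_{r^*}^\pi\le V_{r^*}^\pi$,
$$G(\pi)\le\mathcal G(\pi)+\beta D_{\rm KL}(\pi^{\rm opt}\|\mu).\tag{1}$$

### 3.4 RLHF and DPO

Put $f_i=\phi(x_i,y_i)-\phi(x_i,y_i')$ and $\ell_i(\omega)=\log(1+e^{f_i^\top\omega})-o_if_i^\top\omega$. Standard RLHF minimizes $\sum_i\ell_i$ over $\mathcal F$ and then maximizes the regularized value of the fitted reward.

Suppose that $\mu=\pi_{\theta_\mu}\in\Pi$. Standard DPO minimizes the same loss over $\|\theta\|\le B$, with $\psi$ in place of $\phi$ and $\omega=\beta(\theta-\theta_\mu)$. One assumption therefore covers both paradigms.

**Assumption 3.1.** We have $r^*(x,y)=\phi(x,y)^\top\omega^*+b(x)$ for some function $b$. The parameter $\omega^*$ lies in a known compact convex set $\Omega\subset\mathbb R^d$ of diameter at most $2F$, and $|f_i^\top\omega|\le1$ for all $i$ and all $\omega\in\Omega$.

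If $r^*\in\mathcal F$, the assumption holds with $d=d_R$ and $\Omega=\{\omega:\|\omega\|\le F,\ \max_i|f_i^\top\omega|\le1\}$.

## 4 Realizable Rewards: Exact Optimization

### 4.1 Debiased RLHF and DPO

Fix $\lambda>0$, $\delta\in(0,1/2]$ and a baseline $\phi_0:\mathcal X\to\mathbb R^d$ that does not depend on the labels. Define
$$\Sigma=\frac1n\sum_if_if_i^\top,\qquad A=n(\Sigma+\lambda I),\qquad h=\max_i\|f_i\|_{A^{-1}}^2,\qquad v_{xy}=\phi(x,y)-\phi_0(x).$$
The single-policy and all-direction coverage coefficients are
$$\mathcal C^*=\mathbb E_{x\sim\rho,\,y\sim\pi^*}\|v_{xy}\|^2_{(\Sigma+\lambda I)^{-1}},\qquad \Lambda_\lambda^2=\|(\Sigma+\lambda I)^{-1}\|_{\rm op}.$$
The maximal leverage satisfies $h\le\min\{1,4\Lambda_\lambda^2/n\}$. The choice $\phi_0=0$ gives $\mathcal C^*\le\Lambda_\lambda^2$. Finally, set
$$K=2+2\cosh1,\qquad p=\log(2/\delta),\qquad q=p+\min\{F^2,hd\}+n\lambda F^2 .$$

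**Step 1: targeted fit.** For $v\in\mathbb R^d$, let $a_i=v^\top A^{-1}f_i$ and $\eta=\|v\|_{A^{-1}}\sqrt q/(d+p)$. Solve the convex problem
$$\omega_v\in\arg\min_{\omega\in\Omega}\sum_i(|a_i|+\eta)\,\ell_i(\omega).\tag{P1}$$

**Step 2: correction.** Define an estimate of $v^\top\omega^*$ and its width by
$$\widehat m(v)=v^\top\omega_v+\sum_ia_i\frac{o_i-\sigma(f_i^\top\omega_v)}{\sigma'(f_i^\top\omega_v)},\qquad\Gamma(v)=6K^3\sqrt q\,\|v\|_{A^{-1}}.$$

**Step 3: policy.** For any policy class $\Pi_0$ containing $\pi^*$, return
$$\widehat\pi\in\arg\max_{\pi\in\Pi_0}\mathcal V_{\widehat r}^\pi,\qquad \widehat r(x,y)=\widehat m(v_{xy})-\frac{\Gamma(v_{xy})^2}{\beta}.\tag{P2}$$

If $\Pi_0$ contains all policies, then $\widehat\pi\propto\mu e^{\widehat r/\beta}$, and $\rho$ need not be known. If $\rho$ is known and $\pi^*\in\Pi$, taking $\Pi_0=\Pi$ gives a loglinear output.

We call this procedure *debiased RLHF*. *Debiased DPO* is the same procedure in the policy parametrization. There (P1) is a reweighted DPO loss, Step 2 corrects the implicit reward, and no reward features are used.

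### 4.2 Theoretical Results

We begin with the accuracy of $\widehat m$. Complete proofs are in the Appendix.

**Lemma 4.1.** *Under Assumption 3.1, there is an event $\mathcal E$ of probability at least $1-\delta/2$, and there are random variables $W_v\ge0$ with $\mathbb E\,e^{pW_v^2}\le e^p$, such that on $\mathcal E$*
$$|\widehat m(v)-v^\top\omega^*|\le\Gamma(v)\,W_v\qquad\text{for all }v\in\mathbb R^d.$$
*In particular, for each fixed $v$ the error is at most $\sqrt2\,\Gamma(v)$ with probability at least $1-\delta$.*

*Proof sketch.* The correction leaves a second-order error of size $\sum_i|a_i|(f_i^\top(\omega_v-\omega^*))^2$. This is the excess risk that (P1) controls. The slow rate for weighted logistic regression bounds it by a multiple of $F\|a\|\le F\|v\|_{A^{-1}}$, which is already the order of the noise. The extra weight $\eta$ allows $F$ to be replaced by $\sqrt{hd}$ when that is smaller. ∎

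**Theorem 4.2 (RLHF).** *Suppose that Assumption 3.1 holds, as it does when $r^*\in\mathcal F$. For every design, every $n\ge1$ and every $\beta>0$, with probability at least $1-\delta$,*
$$\mathcal G(\widehat\pi)\le288e^2K^6\cdot\frac{\mathcal C^*}{\beta}\left(\frac{\log(2/\delta)+\min\{F^2,hd\}}{n}+\lambda F^2\right).\tag{2}$$
*In particular, $\lambda=1/(nF^2)$ gives*
$$\mathcal G(\widehat\pi)\lesssim\big(F^2+\log(2/\delta)\big)\frac{\mathcal C^*}{\beta n}.$$

*Proof sketch.* A change of measure bounds the gap by an exponential moment of the reward error under $\pi^*$. The quadratic penalty offsets the growth of this moment. Minkowski's inequality then takes the place of a union bound over contexts and actions. ∎

**Theorem 4.3 (DPO).** *Suppose that $\mu,\pi^*\in\Pi$, and compute $\mathcal C_P^*$ and $h_P$ from the features $\psi$. For every design and every $n\ge1$, with probability at least $1-\delta$, debiased DPO satisfies*
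$$\mathcal G(\widehat\pi)\lesssim\frac{\mathcal C_P^*\big(\log(2/\delta)+\min\{\beta^2B^2,h_Pd_P\}\big)}{\beta n}+\beta\lambda B^2\mathcal C_P^*.$$

We next show that these rates are optimal. Consider all instances with $r^*\in\mathcal F$, feature dimension $d$, at most $Y$ actions, and $n$ comparisons satisfying $\Sigma\succeq\Lambda^{-2}I$. The learner knows everything except $r^*$.

Let $\mathfrak M_\beta$ be the infimum of those $g$ for which some learner has $\mathbb P(\mathcal G>g)\le1/10$ on every instance. Define $\mathfrak M^{(L)}$ in the same way for $G$, over the instances that also satisfy $D_{\rm KL}(\pi^{\rm opt}\|\mu)\le L$.

**Theorem 4.4 (minimax rates).** *Let $d,Y\ge2$, $n\ge d$, $\Lambda^2\ge2d$, $F,L\ge1$ and $\beta>0$. Put $\varepsilon=\min\{1,\Lambda/\sqrt n\}$, $k=\min\{d,\log Y\}$ and*
$$R_\beta=\min\Big\{\frac{\varepsilon^2}{\beta},\ \varepsilon\sqrt k,\ 1\Big\},\qquad R^{(L)}=\min\Big\{\varepsilon\sqrt{\min\{k,L\}},\ 1\Big\}.$$
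*Then $R_\beta\lesssim\mathfrak M_\beta\lesssim F^2R_\beta$ and $R^{(L)}\lesssim\mathfrak M^{(L)}\lesssim F^2R^{(L)}$.*

The conditions on $n$ and $\Lambda$ are nearly automatic, because $\Sigma\succeq\Lambda^{-2}I$ forces $n\ge d$ and $\Lambda^2\ge d/4$. The hard instances also satisfy $\mu,\pi^*\in\Pi$ with $\psi=\phi$ and $B=F/\beta$, so the lower bounds apply in the policy parametrization too.

A better analysis of the standard algorithms could not have given these rates.

**Proposition 4.5.** *Let $d$ be a multiple of $64$ and let $\beta\ge1$. There is an instance with $r^*\in\mathcal F$, $\mu,\pi^*\in\Pi$, $F=\beta B=1$, $\Sigma=\Lambda^{-2}I$, $\Lambda^2=d$ and $n=d^2/64$ on which standard RLHF and standard DPO both have*
$$\mathcal G\ge\frac1{52\beta}\gtrsim\frac{\Lambda^2d}{\beta n}$$
*with probability at least $1-32/d$.*

On this instance the debiased methods have gap $O(1/(\beta d))$ at any fixed confidence level. The last result shows that the term $\min\{F^2,hd\}$ in (2) can have the correct order.

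**Proposition 4.6.** *For every $d\ge1$ there is a family of instances with $r^*\in\mathcal F$, $n=F^2=d$, $\beta=1$ and $\mathcal C^*\le1$ with the following property. Every learner has, on some member of the family and with probability at least $1/4$,*
$$\mathcal G\gtrsim1\ge\frac{F^2\mathcal C^*}{\beta n}.$$

### 4.3 Comparative Analysis

**The role of dimensionality.** Since $h\le1$, the factor $\min\{F^2,hd\}$ never exceeds $d$. With $\phi_0=0$, Theorem 4.3 is therefore never worse, up to constants, than the DPO bound of Nika et al. in its $\Lambda^2$ form. For bounded radii, $d_R$ and $d_P$ affect our bounds only through coverage, which can itself grow with the dimension. The two guarantees are then compared through $(1+F^2)\mathcal C^*$ and $(1+\beta^2B^2)\mathcal C_P^*$.

**The role of sample size.** In the class of Theorem 4.4, with $F$ and $\beta$ constant, debiasing gives a vanishing gap as soon as $n\gg\Lambda^2$. The standard methods can still have a constant gap when $n$ is of order $d\Lambda^2$. For $n\ge d\Lambda^2$ we have $hd\le4$, so (2) with $\lambda=1/(nF^2)$ has no factor depending on the radius.

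**The role of $\beta$.** For $n\ge k\Lambda^2$, the minimax rate changes at $\beta\asymp\Lambda/\sqrt{nk}$. Above this temperature it is $\Lambda^2/(\beta n)$. By (1), debiased RLHF with $\beta=\Lambda/\sqrt{nL}$ has unregularized gap $O(\Lambda\sqrt{L/n})$. The divergence of the optimal policy from $\mu$ thus takes the place of $d$ in the rate $\Lambda\sqrt{d/n}$.

**Population coverage.** Suppose the comparisons are i.i.d., and let $\overline{\mathcal C}^*$ be $\mathcal C^*$ with $\mathbb E\Sigma$ in place of $\Sigma$. Taking $\lambda=64\log(d/\delta)/n$ gives, with probability at least $1-2\delta$,
$$\mathcal G(\widehat\pi)\lesssim(1+F^2)\log(2d/\delta)\,\frac{\overline{\mathcal C}^*}{\beta n}\tag{3}$$
(see Appendix B). For bounded linear classes, this reduces the entropy factor of Zhao et al. (2026) from $\widetilde O(d)$ to $O(\log d)$.

## 5 An Extension to MDPs

Consider a finite Markov decision process with known, possibly stochastic, transitions. Let $\rho$ be the initial distribution, $\gamma$ the discount factor and $H=1/(1-\gamma)$. Write $\nu^\pi$ for the normalized state-action occupancy measure of $\pi$. Following Nika et al. (2024), who treat deterministic transitions, we regularize occupancies:
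$$\mathcal V_r^\pi=\mathbb E_{\nu^\pi}r-\beta D_{\rm KL}(\nu^\pi\|\nu^\mu).$$
Let $\pi^*$ maximize $\mathcal V_{r^*}^\pi$, and put $\mathcal G(\pi)=\mathcal V_{r^*}^{\pi^*}-\mathcal V_{r^*}^\pi$.

Each comparison now involves two fixed trajectories, and $f_i$ is the difference of their discounted feature sums. For $r^*=\phi^\top\omega^*\in\mathcal F$, the labels are independent with means $\sigma(f_i^\top\omega^*)$.

**Theorem 5.1.** *Run debiased RLHF with $\phi_0=0$, $K=2+2\cosh H$ and $\Omega=\{\omega:\|\omega\|\le F,\ \max_i|f_i^\top\omega|\le H\}$. Then (2) holds with probability at least $1-\delta$, with $\mathcal C^*=\mathbb E_{\nu^{\pi^*}}\|\phi\|^2_{(\Sigma+\lambda I)^{-1}}$.*

For a fixed horizon and radius, this replaces the RLHF rate $\Lambda\sqrt{d_R/n}$ of Nika et al. by $\mathcal C^*/(\beta n)$.

## 6 Concluding Discussion

For bounded linear models, the dimension factor in the gaps of RLHF and DPO is avoidable. A targeted correction and a quadratic penalty remove it at every sample size.

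The results have limitations. The method solves one convex problem for each context-action pair it scores. Its constants are large, and in MDPs they are exponential in $H$. Theorem 4.4 is sharp for fixed $F$, while Proposition 4.6 settles the dependence on $F$ in only one regime. Finally, the trace functional of Han et al. (2026) corresponds to the best baseline, $\phi_0(x)=\mathbb E_{y\sim\pi^*}\phi(x,y)$, which the learner does not know. After its burn-in, their bound can therefore be smaller than ours on particular instances.

# Appendix

## A Statistical Bounds for the Debiased Estimator (Lemma 4.1)

To cover Section 5 as well, we assume only that $\|f_i\|\le2H$ and $|f_i^\top\omega|\le H$ on $\Omega$, for some $H\ge1$. We take $K=2+2\cosh H$. The bandit case is $H=1$. Note that $K\ge4+H^2\ge4H$ and $q\ge p\ge1$.

Put $z_i=f_i^\top\omega^*$ and $\xi_i=o_i-\sigma(z_i)$. The $\xi_i$ are independent and centered, with variance at most $1/4$. For $\omega\in\Omega$, put $t_i(\omega)=f_i^\top(\omega-\omega^*)$, so that $|t_i(\omega)|\le2H$.

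**The event.** Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f_i^\top u)_{i\le n}:u\in\mathbb R^d\}$. Define
$$\mathcal E=\{\|P\xi\|^2\le d+p\}.$$
For an independent standard Gaussian vector $\mathbf g\in\mathbb R^n$, Hoeffding's lemma gives
$$\mathbb E\,e^{\|P\xi\|^2}=\mathbb E\,e^{\sqrt2\,\xi^\top P\mathbf g}\le\mathbb E\,e^{\|P\mathbf g\|^2/4}\le2^{d/2}.$$
By Markov's inequality, $\mathbb P(\mathcal E^c)\le e^{-p}=\delta/2$.

**Expansion of the error.** For $v=0$ the error is zero, and we take $W_0=0$. Fix $v\ne0$, and write $s=\|v\|_{A^{-1}}$ and $t=t(\omega_v)$. Since $\sum_if_if_i^\top=A-n\lambda I$,
$$\sum_ia_i^2\le s^2,\qquad v-\sum_ia_if_i=n\lambda A^{-1}v.$$
Let $g(z)=1/\sigma'(z)=2+2\cosh z$ and $T(z,o)=z+(o-\sigma(z))g(z)$. Then
$$\widehat m(v)-v^\top\omega^*=n\lambda\,v^\top A^{-1}(\omega_v-\omega^*)+D,\qquad D=\sum_ia_i\big[T(z_i+t_i,o_i)-z_i\big].\tag{4}$$
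Because $A\succeq n\lambda I$, the first term has absolute value at most $2F\sqrt{n\lambda}\,s\le2s\sqrt q$.

We have $T(z,1)=z+1+e^{-z}$, $T(z,0)=z-1-e^z$ and $\partial_zT(z,o)=(o-\sigma(z))g'(z)$. On $[-H,H]$, each of $g$, $|g'|$ and $|\partial_z^2T|$ is at most $K$. For either sign $\iota\in\{\pm1\}$, Taylor's theorem gives
$$\iota D\le\iota\sum_ia_ig(z_i)\xi_i+\iota\sum_ia_ig'(z_i)\xi_it_i+\frac K2\sum_i|a_i|t_i^2.\tag{5}$$

**Use of the targeted fit.** First-order optimality in (P1) gives
$$\sum_i(|a_i|+\eta)\big(\sigma(z_i+t_i)-o_i\big)t_i\le0.$$
Since $\sigma'\ge1/K$ on $[-H,H]$, it follows that
$$0\le K^2\sum_i(|a_i|+\eta)\xi_it_i-K\sum_i(|a_i|+\eta)t_i^2.\tag{6}$$
Define the deterministic coefficients $c_i^\iota=\iota a_ig'(z_i)+K^2|a_i|$, which satisfy $|c_i^\iota|\le2K^2|a_i|$. Set
$$U_\iota=\sup_{\omega\in\Omega}\Big\{\sum_ic_i^\iota\xi_it_i(\omega)-\frac{K\eta}2\|t(\omega)\|^2\Big\},\qquad S=\max_{\iota=\pm1}\Big\{\iota\sum_ia_ig(z_i)\xi_i+U_\iota\Big\}.$$
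Taking $\omega=\omega^*$ shows that $U_\iota\ge0$. Adding (5) and (6), and dropping the term $-\frac K2\sum_i|a_i|t_i^2$, we obtain
$$|D|\le S+\eta\Big(K^2\xi^\top t-\frac K2\|t\|^2\Big)\le S+\frac{\eta K^3}2\|P\xi\|^2.\tag{7}$$
The second inequality uses $Pt=t$. On $\mathcal E$, the last term is at most $K^3s\sqrt q/2$.

**The mean of $S$.** Let $\zeta=\sum_ic_i^\iota\xi_if_i$, so that the linear term in $U_\iota$ is $\zeta^\top(\omega-\omega^*)$. By independence,
$$\mathbb E\|\zeta\|^2\le4H^2K^4s^2,\qquad\mathbb E\|\zeta\|_{A^{-1}}^2\le K^4hs^2.$$
We claim that $\mathbb EU_\iota\le K^3s\sqrt q$.

If $F^2\le hd$, then $F\le\sqrt q$, and
$$\mathbb EU_\iota\le2F\,\mathbb E\|\zeta\|\le4HK^2Fs\le K^3s\sqrt q.$$

If $F^2>hd$, then $h(d+p)\le q$ because $h\le1$. Also $\|\omega-\omega^*\|_A\le\|t(\omega)\|+2\sqrt q$. Applying Cauchy–Schwarz and maximizing over $\|t(\omega)\|$ gives
$$U_\iota\le\frac{\|\zeta\|_{A^{-1}}^2}{2K\eta}+2\sqrt q\,\|\zeta\|_{A^{-1}}.$$
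Hence
$$\mathbb EU_\iota\le\frac{K^3s\,h(d+p)}{2\sqrt q}+2K^2s\sqrt q\le K^3s\sqrt q.$$

This proves the claim. Since $S\le|\sum_ia_ig(z_i)\xi_i|+U_1+U_{-1}$, we conclude that
$$\mathbb ES\le Ks/2+2K^3s\sqrt q.\tag{8}$$

**Concentration of $S$.** Changing $o_i$ changes $S$ by at most $(K+4HK^2)|a_i|\le\sqrt2K^3|a_i|$. By McDiarmid's inequality, the variable $Z=(S-\mathbb ES)_+/(K^3s)$ satisfies $\mathbb P(Z>u)\le e^{-u^2}$ for all $u\ge0$.

Combining (4), (7) and (8), and using $2+K/2\le K^3/2$, we have on $\mathcal E$
$$|\widehat m(v)-v^\top\omega^*|\le K^3s(3\sqrt q+Z)=\Gamma(v)W_v,\qquad W_v:=\frac12+\frac Z{6\sqrt q}.$$
Since $q\ge p$, we have $pW_v^2\le p/2+Z^2/18$. Therefore
$$\mathbb E\,e^{pW_v^2}\le\tfrac{18}{17}e^{p/2}\le e^p.$$
Markov's inequality gives $\mathbb P(W_v>\sqrt2)\le e^{-p}$, which proves the last assertion. ∎

## B Statistical Bounds for RLHF and DPO (Sections 4 and 5)

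Let $\Phi(u)=e^{2u}-1-2u$. We first prove two deterministic lemmas.

**Lemma B.1.** *Let $\mathcal K$ be a compact convex set of distributions on a finite set, all absolutely continuous with respect to $\nu_0$. Put $J_r(\nu)=\mathbb E_\nu r-\beta D_{\rm KL}(\nu\|\nu_0)$, and let $\nu^*$ maximize $J_r$ over $\mathcal K$. If $\widehat\nu\in\mathcal K$ satisfies $J_{r+\beta u}(\widehat\nu)\ge J_{r+\beta u}(\nu^*)$ for a function $u$, then*
$$J_r(\nu^*)-J_r(\widehat\nu)\le\beta\,\mathbb E_{\nu^*}\Phi(u).$$

*Proof.* Write the left side as $\beta\Delta$. The hypothesis gives $\Delta\le\mathbb E_{\widehat\nu}u-\mathbb E_{\nu^*}u$.

Let $\bar\nu\propto\nu_0e^{r/\beta}$. Then $J_r(\nu)$ equals a constant minus $\beta D_{\rm KL}(\nu\|\bar\nu)$, so $\nu^*$ is the information projection of $\bar\nu$ onto the convex set $\mathcal K$. The Pythagorean inequality (Csiszár, 1975) states that
$$D_{\rm KL}(\widehat\nu\|\bar\nu)\ge D_{\rm KL}(\widehat\nu\|\nu^*)+D_{\rm KL}(\nu^*\|\bar\nu).$$
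Thus $\Delta\ge D_{\rm KL}(\widehat\nu\|\nu^*)$. Writing $\Delta=2\Delta-\Delta$, we get
$$\Delta\le\mathbb E_{\widehat\nu}[2u]-D_{\rm KL}(\widehat\nu\|\nu^*)-2\mathbb E_{\nu^*}u\le\log\mathbb E_{\nu^*}e^{2u}-2\mathbb E_{\nu^*}u\le\mathbb E_{\nu^*}\Phi(u).$$
The last two steps use the Donsker–Varadhan inequality and $\log x\le x-1$. ∎

**Lemma B.2.** *For all $\tau\ge0$ and $w\in\mathbb R$, we have $\Phi(\tau w-\tau^2)\le8\tau^2e^{w^2}$.*

*Proof.* Let $u=\tau w-\tau^2$, so that $2u\le w^2/2$. If $\tau\le1$, Taylor's theorem gives
$$\Phi(u)\le2u^2e^{w^2/2}\le4\tau^2(1+w^2)e^{w^2/2}\le8\tau^2e^{w^2}.$$
If $\tau\ge1$, we use $-2u\le3\tau^2+w^2$ to get
$$\Phi(u)\le e^{w^2/2}-1+w^2+3\tau^2\le\tau^2\big(e^{w^2/2}+w^2+2\big)\le3\tau^2e^{w^2}.\qquad∎$$

**Proof of Theorem 4.2.** Let $\mathcal K$ be the set of all distributions $\rho(x)\pi(y|x)$. Let $\nu_0$, $\nu^*$ and $\widehat\nu$ correspond to $\mu$, $\pi^*$ and $\widehat\pi$. The reward $r(x,y)=v_{xy}^\top\omega^*$ differs from $r^*$ by a function of $x$, so it has the same optimal policy and the same gaps.

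Set $\tau_{xy}=\Gamma(v_{xy})/\beta$ and $w_{xy}=(\widehat m(v_{xy})-v_{xy}^\top\omega^*)/\Gamma(v_{xy})$, with $w_{xy}=0$ if $v_{xy}=0$. Then $\widehat r=r+\beta(\tau w-\tau^2)$. Because $\pi^*\in\Pi_0$, Lemma B.1 applies. Together with Lemmas B.2 and 4.1, it shows that on $\mathcal E$
$$\mathcal G(\widehat\pi)\le8\beta N,\qquad N:=\sum_{x,y}\nu^*(x,y)\,\tau_{xy}^2\exp\big(W_{v_{xy}}^2\big).$$

The weights $\nu^*(x,y)\tau_{xy}^2$ are deterministic, and $\|e^{W_v^2}\|_{L^p}\le e$ for every $v$. Minkowski's inequality gives $\|N\|_{L^p}\le e\,\mathbb E_{\nu^*}\tau^2$. By Markov's inequality, $N\le e^2\,\mathbb E_{\nu^*}\tau^2$ with probability at least $1-e^{-p}=1-\delta/2$. Finally,
$$\mathbb E_{\nu^*}\tau^2=\frac{36K^6q\,\mathcal C^*}{\beta^2n},$$
which gives (2). ∎

**Proof of Theorem 4.3.** Write $\mu=\pi_{\theta_\mu}$ and $\pi^*=\pi_{\theta^*}$. Taking logarithms in $\pi^*\propto\mu e^{r^*/\beta}$ gives
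$$r^*(x,y)=\beta(\theta^*-\theta_\mu)^\top\psi(x,y)+b(x)$$
for some function $b$. Form the $f_i$ from $\psi$, and let
$$\Omega=\{\omega=\beta(\theta-\theta_\mu):\|\theta\|\le B,\ \max_i|f_i^\top\omega|\le1\}.$$
This set is compact and convex, with diameter at most $2\beta B$. It contains $\beta(\theta^*-\theta_\mu)$ because $r^*$ takes values in $[0,1]$. Apply Theorem 4.2 with $(\phi,d,F)$ replaced by $(\psi,d_P,\beta B)$. ∎

**Proof of Theorem 5.1.** Here $\|f_i\|\le2H$ and $\omega^*\in\Omega$, so Appendix A applies. The occupancy measures form a convex polytope $\mathcal K$. Each is absolutely continuous with respect to $\nu_0=\nu^\mu$, since $\mu$ has full support. With these choices and $r=r^*$, the proof of Theorem 4.2 applies unchanged. ∎

**Proof of (3).** We use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite $d\times d$ matrices have norm at most $R$ and means summing to $I$, then their sum is $\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.

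Put $M=\mathbb E\Sigma+\lambda I$. If $\lambda\le4$, apply the bound to the matrices $M^{-1/2}(f_if_i^\top+\lambda I)M^{-1/2}/n$ with $R=8/(n\lambda)$. This gives $\Sigma+\lambda I\succeq M/2$ with probability at least $1-\delta$. If $\lambda>4$, the same relation always holds, because $\mathbb E\Sigma\preceq4I$. Hence $\mathcal C^*\le2\overline{\mathcal C}^*$, and (2), applied conditionally on the design, gives (3). ∎

## C Minimax Rates (Theorem 4.4)

**Upper bounds.** The learner knows the parameters of the class, so it can use whichever of the following methods has the smallest bound.

The policy $\mu$ has $G(\mu)\le1$. By Hoeffding's lemma it also has $\mathcal G(\mu)\le\min\{1,1/(8\beta)\}$. This gives the constant term and settles the case $\varepsilon=1$. From now on, let $\varepsilon=\Lambda/\sqrt n$. Take $\phi_0=0$, $\delta=1/10$ and $\lambda=1/(nF^2)$, so that $q\le5F^2$ and $\mathcal C^*\le\Lambda^2$.

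Theorem 4.2 gives $\mathcal G\lesssim F^2\varepsilon^2/\beta$. Running it at $\beta=\varepsilon/\sqrt L$ and using (1) gives $G\lesssim F^2\varepsilon\sqrt L$.

For the terms involving $k$, let $\tilde r$ be any reward estimate. The maximizer of $\mathcal V_{\tilde r}^\pi$ has $\mathcal G\le2\,\mathbb E_{x\sim\rho}\max_y|\tilde r-r^*|$. The maximizer of $V_{\tilde r}^\pi$ satisfies the same bound for $G$. We use two estimates.

1. Let $\tilde r(x,y)=\widehat m(\phi(x,y))$. Jensen's inequality gives $\mathbb Ee^{W_v^2}\le e$, and then $\mathbb E\max_yW_{\phi(x,y)}\le\sqrt{1+\log Y}$ for each $x$. By Markov's inequality, the $\rho$-average of this maximum is at most $20\sqrt{1+\log Y}$ with probability at least $19/20$. Intersecting with $\mathcal E$, the gap is $\lesssim F\varepsilon\sqrt{\log Y}$ with probability at least $9/10$.

2. Let $\tilde r=\phi^\top\tilde\omega$, where $\tilde\omega$ minimizes $\sum_i\ell_i$ over $\Omega$. The argument for (6), with unit weights, gives $\|t(\tilde\omega)\|\le K\|P\xi\|$. On $\mathcal E$, therefore, $\|\tilde\omega-\omega^*\|\le\varepsilon\|t(\tilde\omega)\|\le K\varepsilon\sqrt{d+p}$. The gap is then $\lesssim\varepsilon\sqrt d$.

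**Lower bounds.** We use Assouad's method. As in Liu (2026), a $\log\cosh$ bound treats all temperatures together. Let
$$m=\min\{\lfloor d/2\rfloor,\lfloor\log_2Y\rfloor,\lfloor\varepsilon^{-2}\rfloor\}\ge1.$$
For $\mathfrak M^{(L)}$, include $\lfloor L\rfloor$ in this minimum.

*The instances.* The actions are $\{\pm1\}^m$, and $\mu$ is uniform. The contexts are $0,1,\dots,d$, and $\rho$ is concentrated on $0$. Label $2m$ of the $d$ coordinates by pairs $(j,\pm1)$ with $j\le m$. Put $c=\sqrt{2d}/\Lambda\le1$ and
$$\phi(0,y)=\frac1{\sqrt m}\sum_je_{(j,y_j)},\qquad\phi(l,y)=c\,e_l\,\mathbf 1\{y_1=1\}\quad(1\le l\le d).$$
At each context $l\ge1$, compare an action with $y_1=1$ to one with $y_1=-1$. Do so $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$ times, for a total of $n$ comparisons. These counts lie in $[n/(2d),2n/d]$, so $\Sigma\succeq\Lambda^{-2}I$.

For $\mathbf s\in\{\pm1\}^m$, let $\omega_{\mathbf s}=\frac\varepsilon2\sum_je_{(j,s_j)}$. This vector is nonnegative and has norm at most $1/2$, so its reward belongs to $\mathcal F$. Moreover,
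$$r^*(0,y)=\alpha\,\#\{j:y_j=s_j\},\qquad\alpha=\frac{\varepsilon}{2\sqrt m},$$
and $D_{\rm KL}(\pi^{\rm opt}\|\mu)=m\log2$. In the construction for $\mathfrak M^{(L)}$, this divergence is at most $L$.

*Testing.* Bernoulli laws with logits $z$ and $z'$ have KL divergence at most $(z-z')^2/8$. Flipping $s_j$ changes at most $4n/d$ logits, each by $c\varepsilon/2$. The two data laws thus have divergence at most $n\varepsilon^2/(4\Lambda^2)\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given any learner, let $\widehat s_j$ be a most likely sign under the $j$-th marginal of $\widehat\pi(\cdot|0)$. Let $M=\#\{j:\widehat s_j\ne s_j\}$. For uniform $\mathbf s$, each sign is wrong with probability at least $1/4$, so $\mathbb EM\ge m/4$. Since $M\le m$, we have $\mathbb P(M\ge m/8)\ge1/7$. The same inequality therefore holds for some fixed $\mathbf s$.

*From errors to gaps.* The distribution $\pi^*(\cdot|0)$ is a product measure with $\pi^*(y_j=s_j|0)=\sigma(\alpha/\beta)$. The divergence to a product measure is at least the sum of the marginal divergences. A wrong marginal gives $s_j$ probability at most $1/2$, so it contributes at least
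$$D_{\rm KL}\big({\rm Ber}(\tfrac12)\,\|\,{\rm Ber}(\sigma(\alpha/\beta))\big)=\log\cosh\frac{\alpha}{2\beta}.$$
For $u\ge0$ we have $\log\cosh u\ge\frac25\min\{u^2,u\}$. On the event $M\ge m/8$, it follows that
$$\mathcal G(\widehat\pi)\ge\frac1{20}\min\Big\{\frac{\varepsilon^2}{16\beta},\frac{\varepsilon\sqrt m}4\Big\},\qquad G(\widehat\pi)\ge\frac{\alpha M}2\ge\frac{\varepsilon\sqrt m}{32}.$$
Finally, $\varepsilon\sqrt m\ge\frac12\min\{\varepsilon\sqrt k,1\}$, with $\min\{k,L\}$ in place of $k$ for $\mathfrak M^{(L)}$. Since $1/7>1/10$, both lower bounds follow. ∎

## D Separation and Necessity (Propositions 4.5 and 4.6)

**Proof of Proposition 4.5.** Take contexts $1,\dots,d$, actions $\{0,1\}$ and $\phi(x,y)=\psi(x,y)=y\,e_x$. Let $\mu$ be uniform, let $\rho$ be concentrated on context $1$, and let $\omega^*=e_1$. Compare action $1$ to action $0$ exactly $N=d/64$ times at each context. Then $n=d^2/64$ and $\Sigma=I/d$.

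Let $\bar o_x$ be the mean label at context $x$. Both algorithms minimize
$$\sum_x\big[\log(1+e^{\omega_x})-\bar o_x\omega_x\big]$$
over the unit ball, and RLHF also requires $\omega\ge0$. Each outputs $\widehat\pi(1|1)=\sigma(\widehat\omega_1/\beta)$ for its own minimizer $\widehat\omega$.

In either case, the KKT conditions give a multiplier $\kappa\ge0$ such that
$$\sigma(\widehat\omega_x)-\tfrac12+\kappa\widehat\omega_x=\bar o_x-\tfrac12\tag{9}$$
whenever $\bar o_x>1/2$ or $\widehat\omega_x>0$. Since $\sigma'\le1/4$, this implies $(\frac14+\kappa)|\widehat\omega_x|\ge(\bar o_x-\frac12)_+$ for every $x$. Using $\|\widehat\omega\|\le1$, we get
$$(\tfrac14+\kappa)^2\ge Q:=\sum_{x\ge2}(\bar o_x-\tfrac12)_+^2.$$

The labels at contexts $x\ge2$ are fair coins. Hence $\mathbb EQ=(d-1)/(8N)>7$ and ${\rm Var}\,Q\le3d/(16N^2)=12/N$. Chebyshev's inequality gives $\mathbb P(Q<2)\le12/(25N)\le32/d$.

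If $Q\ge2$, then $\kappa>1$, and (9) forces $\widehat\omega_1\le1/2$. By Pinsker's inequality and $\beta\ge1$,
$$\mathcal G(\widehat\pi)\ge2\beta\Big(\sigma\big(\tfrac1\beta\big)-\sigma\big(\tfrac1{2\beta}\big)\Big)^2\ge\frac{\sigma'(1)^2}{2\beta}\ge\frac1{52\beta}.$$
On this instance $\Lambda^2d/(\beta n)=64/\beta$, which completes the proof. ∎

**Proof of Proposition 4.6.** Take contexts $0,\dots,d$, actions $\{0,1\}$, uniform $\mu$, and $\rho$ concentrated on $0$. Let $\phi(x,y)=y\,e_x$ for $x\ge1$, and let $\phi(0,y)=(y/d)\sum_je_j$. Compare the two actions once at each context $x\ge1$. Then $\Sigma=I/d$, and $\mathcal C^*\le1$ for $\phi_0=0$ and every $\lambda$. The family consists of all $\omega^*\in[0,1]^d$. Each gives a reward in $\mathcal F$ with $F=\sqrt d$.

Define $w_0$ by $\sigma(w_0)=(\sigma(0)+\sigma(1))/2$. Strict concavity of $\sigma$ on $[0,1]$ gives $0<w_0<1/2$. Put $\Delta_0=(\sigma(1/2)-\sigma(w_0))/2$, a positive absolute constant. We use the classical method of two priors with the same data law.

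- Under the first prior, every coordinate of $\omega^*$ equals $w_0$. Then $\pi^*(1|0)=\sigma(w_0)$.
- Under the second, the coordinates are independent and uniform on $\{0,1\}$. Then $\pi^*(1|0)\ge\sigma(1/2)$ with probability at least $1/2$.

Under both priors the labels are i.i.d. ${\rm Ber}(\sigma(w_0))$. The event $E=\{\widehat\pi(1|0)\ge\sigma(w_0)+\Delta_0\}$ therefore has the same probability under both.

If $\mathbb P(E)\ge1/4$, then under the first prior $|\widehat\pi(1|0)-\pi^*(1|0)|\ge\Delta_0$ with probability at least $1/4$. Otherwise, the same inequality holds under the second prior with probability at least $1/2-1/4$, and hence with at least that probability for some fixed $\omega^*$. In both cases, Pinsker's inequality gives $\mathcal G(\widehat\pi)\ge2\Delta_0^2$ with probability at least $1/4$. ∎
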